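\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newenvironment{proof}{\begin{trivlist}\item[\hspace{\labelsep}{\bf Proof.}]}{\hfill$\Box$\end{trivlist}}

\title{\bf A short proof of the steady-state distribution of the $M/M/1$ queue in two alternating environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an $M/M/1$ queue whose positive arrival and service rates are selected by an irreducible two-state Markov chain, the mean service rate being larger than the mean arrival rate. Di Crescenzo, Giorno, Krishna Kumar and Nobile showed that its steady-state distribution is an explicit generalized mixture of two geometric distributions. We give a short proof of this result, including the existence of the steady state. The proof splits the vector $(1,1)$ along the kernels of two $2\times2$ matrices. This one step gives the weights of the mixture, the boundary equations and the normalization. Under the corresponding assumptions, the same step solves the stationary equations of the heavy-traffic diffusion.
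\end{abstract}

\section{Introduction}

The $M/M/1$ queue whose rates alternate at random between two pairs of values goes back to Yechiali and Naor~\cite{YN}. Using generating functions, they expressed the probabilities of an empty queue through a root of a cubic polynomial, and obtained the other probabilities recursively. Di Crescenzo {\em et al.}~\cite{DGKN} carried this method through to a closed form: in each environment, the queue length follows a generalized mixture of two geometric distributions, that is, a mixture in which a weight may be negative. For the dependence of the queue on the switching rates see Gupta {\em et al.}~\cite{GHSY}, and for a recent application see Avrachenkov and Yechiali~\cite{AY}.

Other methods cover any finite number of environments. Neuts~\cite{Neuts} showed that the steady-state vector at level $n$ is $\pi(I-R)R^n$, where $\pi$ is the stationary distribution of the environment and $R$ is the minimal nonnegative solution of a quadratic matrix equation. The spectral expansion method (cf.\ Mitrani and Chakka~\cite{MC}) superposes geometric solutions of the balance equations, and fits their coefficients to the boundary and normalization conditions. Karandikar and Kulkarni~\cite{KK} developed its analogue for reflected Brownian motion in a random environment. A further route, through time reversal and first passage, is described for Markov additive processes in D'Auria {\em et al.}~\cite{DIKM}.

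\subsection{Motivations}

Our aim is a simpler proof of the main result of \cite{DGKN}, namely its Proposition~1. The original proof solves for two generating functions, determines two boundary probabilities by normalizing and cancelling a pole, divides out a common factor, expands in power series and regroups the terms. The existence of the steady state is inferred there from a necessary condition. The matrix-geometric route requires the construction of $R$ and a stability theorem, after which $R$ must still be diagonalized. The usual spectral expansion requires a count of the roots, the computation of null vectors and the solution of a boundary system.

The proof below is closest to the last two approaches. Geometric solutions are taken from the spectral method, and the idea that the distribution of the environment determines the boundary vector is contained in Neuts' formula. What we add is the use of one feature of the model: the characteristic matrices at the two relevant roots differ by an invertible {\em diagonal} matrix. Their kernels are therefore complementary, and adding the two kernel equations leaves one scalar equation for each environment. That equation is at once the boundary condition and the formula for the weight. No transform, rate matrix, null vector, boundary probability or normalizing constant has to be computed, and no stability criterion is invoked.

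Two further devices are borrowed. The use of a summable solution of unknown sign goes back to Foster~\cite{Foster}. The sign test that locates the roots is the $2\times2$ case of the Sturm sequence argument (see Grassmann~\cite{Grassmann} for its use in queueing).

\subsection{Plan of the paper}

Section~\ref{sec:queue} describes the model and contains the whole proof. Section~\ref{sec:diff} applies the same argument to the stationary equations of the diffusion approximation, and recovers the formula of \cite[Proposition~6]{DGKN}.

\section{The queueing model}\label{sec:queue}

Let $\{[N(t),\mathcal E(t)],\,t\ge0\}$ be the Markov chain on $\mathbb N_0\times\{1,2\}$ that jumps from $(n,i)$ to $(n+1,i)$ at rate $\lambda_i$, to $(n-1,i)$ at rate $\mu_i$ if $n\ge1$, and to $(n,3-i)$ at rate $\eta_i$. All six rates are positive, and the initial distribution is arbitrary. We set
$$
p_{n,i}(t)=\mathbb P[N(t)=n,\ \mathcal E(t)=i],\qquad \pi_i=\frac{\eta_{3-i}}{\eta_1+\eta_2},
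$$
and assume that
\begin{equation}\label{stab}
\Delta:=\eta_1(\mu_2-\lambda_2)+\eta_2(\mu_1-\lambda_1)>0 .
\end{equation}

The only probabilistic result that we use is the basic limit theorem (see, for instance, \cite[Sections~6.9 and~6.10]{GS}). If an irreducible chain on a countable set has bounded total jump rates and generator $G$, then its transition matrix is $e^{tG}$, and
\begin{equation}\label{limit}
\ell_y=\lim_{t\to+\infty}(e^{tG})_{xy}\quad\text{exists and does not depend on }x .
\end{equation}
Recurrence is not assumed here, so the limits could a priori all be zero.

\subsection{Steady-state distribution}

Let $G$ be the generator of the queue, and write a row vector $v$ as $v_{n,i}=\pi_ic_i(n)$. Since $\pi_1\eta_1=\pi_2\eta_2$, the balance equations $vG=0$ at the levels $n\ge1$ read
\begin{equation}\label{bal}
\lambda_ic_i(n-1)-(\lambda_i+\mu_i)c_i(n)+\mu_ic_i(n+1)+\eta_i[c_{3-i}(n)-c_i(n)]=0 .
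\end{equation}
At level $n=0$ they are the same, except that the terms $\lambda_ic_i(-1)-\mu_ic_i(0)$ are absent. For $z>0$ define
$$
\kappa_i(z)=\lambda_iz-(\lambda_i+\mu_i)+\frac{\mu_i}{z}=\Big(1-\frac1z\Big)(\lambda_iz-\mu_i)
$$
and
\begin{equation}\label{K}
K(z)=\begin{pmatrix}\kappa_1(z)-\eta_1&\eta_1\\ \eta_2&\kappa_2(z)-\eta_2\end{pmatrix}.
\end{equation}
If $K(z)u=0$, then $c_i(n)=u_iz^{-n}$ satisfies (\ref{bal}) for every integer $n$. Moreover,
$$
\det K(z)=\kappa_1(z)\kappa_2(z)-\eta_1\kappa_2(z)-\eta_2\kappa_1(z)=\frac{z-1}{z^2}\,P(z),
$$
where
\begin{equation}\label{P}
P(z)=(z-1)(\mu_1-\lambda_1z)(\mu_2-\lambda_2z)+z\big[\eta_1(\mu_2-\lambda_2z)+\eta_2(\mu_1-\lambda_1z)\big]
\end{equation}
is the cubic polynomial of \cite{YN} and of \cite[Eq.~(9)]{DGKN}.

\begin{proposition}\label{main}
Let all rates be positive and let $\Delta>0$. Then $P$ has three distinct roots $\xi_1>1$, $\xi_2>1$ and $0<\xi_3<1$. For every initial distribution, the limits $q_{n,i}=\lim_{t\to+\infty}p_{n,i}(t)$ exist for $n\in\mathbb N_0$, $i=1,2$, and
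\begin{equation}\label{mix}
q_{n,i}=\frac{\eta_{3-i}}{\eta_1+\eta_2}\Big[A_i\Big(1-\frac1{\xi_1}\Big)\xi_1^{-n}+(1-A_i)\Big(1-\frac1{\xi_2}\Big)\xi_2^{-n}\Big],
\end{equation}
where, for either ordering of $\xi_1$ and $\xi_2$,
\begin{align}
A_i&=\frac{\kappa_i(\xi_2)}{\kappa_i(\xi_2)-\kappa_i(\xi_1)}\label{Ashort}\\
&=\frac{\xi_1\xi_3\,\Delta}{\lambda_i\mu_i(1-\xi_3)(\xi_1-1)(\xi_1-\xi_2)}\;
\frac{\mu_i-\lambda_i\xi_2}{\mu_{3-i}-\lambda_{3-i}\xi_3}.\label{Along}
\end{align}
\end{proposition}

\begin{proof}
{\em The roots.} Fix $i$. The function $\kappa_i$ is convex, vanishes at $1$ and tends to $+\infty$. Hence it takes the value $\eta_i$ at a single point $\zeta_i>1$, and is smaller on $[1,\zeta_i)$ and larger on $(\zeta_i,+\infty)$. We have $P(0)=-\mu_1\mu_2$, $P(1)=\Delta$ and $\det K(\zeta_i)=-\eta_1\eta_2$. So $P$ has the signs $-,+,-,+$ at $0,1,\zeta_i,+\infty$. This gives the three roots. Since $\zeta_i$ separates $\xi_1$ from $\xi_2$, it also gives $\kappa_i(\xi_1)\ne\kappa_i(\xi_2)$.

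\smallskip\noindent
{\em The solution.} The singular matrices $K(\xi_1)$ and $K(\xi_2)$ thus differ by an invertible diagonal matrix. Their kernels meet only at $0$, and so they span $\mathbb R^2$. Write
$$
(1,1)^{\top}=a+b,\qquad K(\xi_1)\,a=0,\qquad K(\xi_2)\,b=0 .
$$
When the last two equations are added, the terms in $\eta_i$ cancel, leaving
\begin{equation}\label{key}
\kappa_i(\xi_1)\,a_i+\kappa_i(\xi_2)\,b_i=0,\qquad i=1,2 .
\end{equation}
As $b_i=1-a_i$, this says that $a_i$ is the number $A_i$ in (\ref{Ashort}). The sequences
$$
c_i(n)=a_i\Big(1-\frac1{\xi_1}\Big)\xi_1^{-n}+b_i\Big(1-\frac1{\xi_2}\Big)\xi_2^{-n}
$$
satisfy (\ref{bal}) for every integer $n$. They also satisfy the equations at level $0$, because $\lambda_ic_i(-1)-\mu_ic_i(0)$ is exactly the left-hand side of (\ref{key}). Furthermore, $\sum_{n\ge0}c_i(n)=a_i+b_i=1$. Therefore $v_{n,i}=\pi_ic_i(n)$ is an absolutely summable solution of $vG=0$ with total sum $1$.

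\smallskip\noindent
{\em The limit.} Since $G$ is a bounded operator on absolutely summable row vectors, $v=ve^{tG}$ for all $t$. By (\ref{limit}) and dominated convergence, $v_y=\sum_xv_x\ell_y=\ell_y$ for every state $y$. Averaging (\ref{limit}) over the initial distribution gives $p_{n,i}(t)\to v_{n,i}$, which is (\ref{mix}).

\smallskip\noindent
{\em The second form of the weights.} Evaluating $P(z)=\lambda_1\lambda_2\prod_k(z-\xi_k)$ at $0$ and at $1$ gives
$$
\mu_1\mu_2=\lambda_1\lambda_2\,\xi_1\xi_2\xi_3,\qquad
\Delta=\lambda_1\lambda_2(\xi_1-1)(\xi_2-1)(1-\xi_3).
$$
Consequently,
\begin{align*}
\kappa_i(\xi_2)&=\frac{\xi_2-1}{\xi_2}\,(\lambda_i\xi_2-\mu_i)
=\frac{\xi_1\xi_3\,\Delta\,(\lambda_i\xi_2-\mu_i)}{\mu_1\mu_2(\xi_1-1)(1-\xi_3)},\\
\kappa_i(\xi_2)-\kappa_i(\xi_1)&=(\xi_2-\xi_1)\Big(\lambda_i-\frac{\mu_i}{\xi_1\xi_2}\Big)
=\frac{\lambda_i(\xi_2-\xi_1)(\mu_{3-i}-\lambda_{3-i}\xi_3)}{\mu_{3-i}} .
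\end{align*}
The second line is nonzero by the first step, and the quotient of the two lines is (\ref{Along}).
\end{proof}

Eqs.~(\ref{mix}) and (\ref{Along}) are Eqs.~(15) and (16) of \cite{DGKN}. The last step of the proof serves only to put the weights in the form given there. The nonnegativity of (\ref{mix}) needs no separate check, since (\ref{mix}) has been identified as a limit of probabilities. Nor does the case $\lambda_1/\mu_1=\lambda_2/\mu_2$ need a separate argument.

Summing (\ref{mix}) over the levels and using (\ref{Ashort}), we obtain the conditional tails.

\begin{corollary}
Under the assumptions of Proposition~\ref{main}, let $(N,\mathcal E)$ have the steady-state distribution. Then $\mathbb P(\mathcal E=i)=\pi_i$ and
$$
\mathbb P(N\ge n\mid\mathcal E=i)=\frac{\kappa_i(\xi_2)\,\xi_1^{-n}-\kappa_i(\xi_1)\,\xi_2^{-n}}{\kappa_i(\xi_2)-\kappa_i(\xi_1)},
\qquad n\in\mathbb N_0,\quad i=1,2 .
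$$
\end{corollary}

\section{Diffusion approximation}\label{sec:diff}

The heavy-traffic model of \cite{DGKN} is a Wiener process reflected at $0$. In environment $i$ it has drift $\beta_i=\lambda_i^*-\mu_i^*$ and infinitesimal variance $\omega_i^2>0$. The switching rates are again $\eta_1,\eta_2>0$, and (\ref{stab}) is replaced by
$$
\Delta^*:=-\eta_1\beta_2-\eta_2\beta_1>0 .
$$

\subsection{Steady-state density}

The steady-state densities are obtained in \cite{DGKN} from the stationary problem
\begin{equation}\label{bvp}
\begin{gathered}
\frac{\omega_i^2}{2}W_i''(x)-\beta_iW_i'(x)+\eta_{3-i}W_{3-i}(x)-\eta_iW_i(x)=0,\qquad x>0,\\
\beta_iW_i(0^+)-\frac{\omega_i^2}{2}W_i'(0^+)=0,\qquad\int_0^{+\infty}[W_1(x)+W_2(x)]\,dx=1,
\end{gathered}
\end{equation}
with $i=1,2$. We solve the same problem, and do not address the convergence of the transient densities or of the scaled queue.

Let $K^*(z)$ be the matrix (\ref{K}) with $\kappa_i$ replaced by $\kappa_i^*(z)=\beta_iz+\omega_i^2z^2/2$. Then $\det K^*(z)=zP^*(z)/4$, where
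$$
P^*(z)=z(\omega_1^2z+2\beta_1)(\omega_2^2z+2\beta_2)-2\eta_1(\omega_2^2z+2\beta_2)-2\eta_2(\omega_1^2z+2\beta_1).
$$

\begin{proposition}
Let $\eta_i>0$ and $\omega_i^2>0$ for $i=1,2$, and let $\Delta^*>0$. Then $P^*$ has three distinct roots $\xi_1^*>0$, $\xi_2^*>0$ and $\xi_3^*<0$. Problem (\ref{bvp}) has exactly one solution with $W_1,W_2$ integrable and of class $C^2$ on $(0,+\infty)$, namely
$$
W_i(x)=\frac{\eta_{3-i}}{\eta_1+\eta_2}\Big[A_i^*\,\xi_1^*e^{-\xi_1^*x}+(1-A_i^*)\,\xi_2^*e^{-\xi_2^*x}\Big],
$$
where
$$
A_i^*=\frac{\kappa_i^*(\xi_2^*)}{\kappa_i^*(\xi_2^*)-\kappa_i^*(\xi_1^*)}
=\frac{4\Delta^*}{\omega_1^2\omega_2^2\,\xi_1^*\xi_3^*(\xi_1^*-\xi_2^*)}\;
\frac{\omega_{3-i}^2(\xi_1^*+\xi_3^*)+2\beta_{3-i}}{\omega_{3-i}^2\,\xi_3^*+2\beta_{3-i}} .
$$
\end{proposition}

\begin{proof}
The convex function $\kappa_i^*$ vanishes at $0$ and crosses the value $\eta_i$ at a single point $\zeta_i^*>0$, where $\det K^*=-\eta_1\eta_2$. Since $P^*(0)=4\Delta^*$, the cubic has the signs $-,+,-,+$ at $-\infty,0,\zeta_i^*,+\infty$. As before, this locates the roots and gives $\kappa_i^*(\xi_1^*)\neq\kappa_i^*(\xi_2^*)$, so that the kernels of $K^*(\xi_1^*)$ and $K^*(\xi_2^*)$ are complementary.

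The solutions of the differential system form a space of dimension four. A basis is given by $W_i(x)=\pi_iu_ie^{-zx}$, with one nonzero null vector $u$ of $K^*(z)$ for each of the four distinct values $z=0,\xi_1^*,\xi_2^*,\xi_3^*$. Hence the integrable solutions are
$$
W_i(x)=\pi_i\big[a_i\,\xi_1^*e^{-\xi_1^*x}+b_i\,\xi_2^*e^{-\xi_2^*x}\big],\qquad K^*(\xi_1^*)\,a=K^*(\xi_2^*)\,b=0 .
$$
For these, the reflecting conditions read
\begin{equation}\label{key2}
\kappa_i^*(\xi_1^*)\,a_i+\kappa_i^*(\xi_2^*)\,b_i=0,\qquad i=1,2 .
\end{equation}
Adding the kernel equations shows that (\ref{key2}) holds if and only if $a_1+b_1=a_2+b_2$. This common value is then the integral in (\ref{bvp}). So (\ref{bvp}) holds exactly when $a+b=(1,1)^\top$, and there is exactly one such pair $a,b$. By (\ref{key2}), $a_i$ equals the first expression for $A_i^*$.

Finally, with $r_i=-2\beta_i/\omega_i^2$ we have $\kappa_i^*(z)=\omega_i^2z(z-r_i)/2$, whence
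$$
A_i^*=\frac{\xi_2^*}{\xi_2^*-\xi_1^*}\;\frac{\xi_2^*-r_i}{\xi_1^*+\xi_2^*-r_i}.
$$
The second expression follows on using $\omega_1^2\omega_2^2\,\xi_1^*\xi_2^*\xi_3^*=-4\Delta^*$ in the first factor and $\xi_1^*+\xi_2^*+\xi_3^*=r_1+r_2$ in the second.
\end{proof}

\section*{Concluding remarks}

For positive rates and negative mean drift, the steady-state distribution of the alternating queue follows from a sign test on a cubic, a decomposition of $(1,1)$ and the limit theorem for Markov chains. The weights of the geometric mixture and those of its exponential counterpart look quite different in \cite{DGKN}. Both are instances of (\ref{Ashort}), and only the function $\kappa_i$, which describes the free motion in environment $i$, changes from one model to the other.

The simplification is specific to two environments. With more of them, the analogue of (\ref{key}) and the normalization still give two equations for each environment, and these alone do not determine three or more weights.

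\end{document}
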